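\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textsc{Alternating projections onto bilinear constraint sets
in Hilbert spaces: global convergence where Douglas--Rachford cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Coupled bilinear equations can be attacked by projecting onto a product of
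hyperbolas and onto a subspace. We prove that alternating projections solve
every independent system of such equations with nonzero right sides, at a
linear rate, from every linearly independent start. There is no step size and
no boundedness assumption. In contrast, for each relaxation parameter in
$\left]0,1\right]$ there is a bilinear equation on which the Douglas--Rachford
algorithm has attracting cycles, in every dimension.
\end{abstract}

\section{Introduction}

We fix once and for all
\[
\boxed{\text{a real Hilbert space $X\neq\{0\}$, with inner product
$\scal\cdot\cdot$ and norm $\|\cdot\|$.}}
\]
For $\gamma\neq0$, Bauschke, Lal and Wang \cite{BLW} determined the projection
onto the hyperbola
\[
\boxed{C_\gamma:=\{(x,y)\in X\times X\mid\scal xy=\gamma\}.}
\]
This projection is the inner step of Elser's methods for matrix factorization
and learning \cite{E1,E2}. Each unknown vector is copied once for every
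equation in which it occurs \cite{GE}. The equations then describe a product
$C$ of hyperbolas, and the agreement of the copies describes a subspace $D$.
One looks for a point of $C\cap D$ by \emph{alternating projections},
\begin{equation}\label{AP}
v_k\in P_Cz_k,\qquad z_{k+1}=P_Dv_k,
\end{equation}
or by the \emph{relaxed Douglas--Rachford} (or RRR) iteration
\begin{equation}\label{DR}
v_k\in P_Cz_k,\qquad z_{k+1}=z_k+\beta\big(P_D(2v_k-z_k)-v_k\big).
\end{equation}
Both are used as heuristics \cite{BLJS}. The second is usually preferred,
because the first is expected to stall \cite{E1}, whereas trapping of the
second by cycles has rarely been observed in these applications \cite{E2}.

For nonconvex sets, the general theory of \eqref{AP} gives convergence near a
transversal intersection \cite{LLM}, and convergence of bounded orbits to
critical points, which need not be solutions \cite{ABRS,Noll}. The results on
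\eqref{DR} with small $\beta$ in \cite{Lal} are local. Global convergence of
\eqref{DR} is known for special pairs of sets \cite{ABT,Ben,DT}, including
pairs on which \eqref{AP} fails \cite{ABT}. Cycles are known for other pairs
\cite{BN,BLSSS}.

\emph{Our aim is to show that for bilinear constraints in a space of large
dimension the expected roles are reversed: alternating projections converge
globally, and the Douglas--Rachford iteration can be trapped.}

More precisely, suppose that the unknown vectors are linearly independent at
the start. Then \eqref{AP} solves every independent bilinear system with
nonzero right sides, and it converges strongly at a linear rate
(Theorem~\ref{t:main}). For arbitrary linear equations in the inner products,
consistent or not, every bounded orbit of \eqref{AP} converges to a point of
$D$ nearest to $C$ (Theorem~\ref{t:bounded}). This is the conclusion that
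Cheney and Goldstein \cite{CG} obtained for convex sets, and it covers
semidefinite feasibility problems with a trace constraint. On the other hand,
no fixed $\beta\in\left]0,1\right]$ makes \eqref{DR} converge from a dense set
of starts on all bilinear systems (Theorem~\ref{t:DR}). To our knowledge,
these are the first global results for \eqref{AP} on coupled hyperbolas.

Several ideas come from elsewhere. Factored semidefinite problems of large
rank have no spurious local minimizers \cite{BM}, and smooth descent methods
almost always avoid strict saddles \cite{Lee}. Neither fact covers every
independent start or prevents an escape to infinity. For the gradient flow of
a bilinear least squares problem, a conserved quantity yields convergence
\cite{MTVM}, but projections do not conserve it. We use a determinant instead,
as is done for an orthogonalization process in \cite{DS}. The main work is to
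exclude unbounded orbits. For this we adapt to \eqref{AP} the control functions
of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, which were used at infinity
by Grandjean \cite{Gr}, and the length estimate of D'Acunto and Kurdyka
\cite{DK}.

Section~\ref{s:general} describes the sets $C$ and $D$.
Section~\ref{s:bounded} treats bounded orbits of \eqref{AP}, and
Section~\ref{s:main} treats bilinear systems. The cycles of \eqref{DR} are
constructed in Section~\ref{s:DR}. Unexplained notation is that of \cite{BC}.
We write $s\lesssim t$ if $s\le ct$ for a constant $c>0$ that does not depend
on the point or the iteration index.

\section{General properties of $C$ and $D$}\label{s:general}

Real $n\times n$ matrices act on $X^n$ by forming linear combinations of
components. Let $I_1,J_1,\dots,I_m,J_m$ be disjoint nonempty subsets of
$\{1,\dots,n\}$ with $|I_l|=|J_l|$. Let $A_l$ be the symmetric matrix that
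exchanges the blocks $I_l$ and $J_l$ and annihilates the other components.
Let $\gamma\in\RR^m$ satisfy $\gamma_*:=\min_l|\gamma_l|>0$, and let $P$ be the
orthogonal projector onto a subspace $L\subseteq\RR^n$ of dimension $N\geq1$.
Put
\[
C:=\{z\in X^n\mid\scal z{A_lz}=2\gamma_l\text{ for all }l\},\qquad
D:=\{z\in X^n\mid Pz=z\}.
\]
The $l$th equation says that $\scal{z_{I_l}}{z_{J_l}}=\gamma_l$, and $P_D=P$.

We identify $z\in X^n$ with the operator
$X\to\RR^n\colon x\mapsto(\scal{z_i}x)_i$. A point $z\in D$ is
\emph{nondegenerate} if this operator maps onto $L$. We then write
$\sigma(z)$ for the smallest of its $N$ positive singular values and
$\operatorname{vol}(z)$ for their product. If $\dim X\geq N$, the nondegenerate
points form a dense open subset of $D$. Two conditions will be of interest:
\begin{itemize}[nosep]
\item[(D)] some linear combination of $PA_1P,\dots,PA_mP$ is positive definite
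on $L$;
\item[(T)] the matrices $PA_1P,\dots,PA_mP$ are linearly independent and have
trace zero.
\end{itemize}

\begin{example}\label{ex:systems}
In each case below, $D$ is parametrized by the unknown vectors, and
nondegeneracy means that these vectors are linearly independent.
\begin{enumerate}
\item Prescribe $\scal{x_i}{x_j}$ on the edges of a simple graph without
isolated vertices, and give each edge its own copy of its two endpoints. Then
$P$ averages the copies of each vertex, and (T) holds. Bipartite graphs give
matrix factorization and matrix completion.
\item For bilinear equations $\sum_{i,j}b^l_{ij}\scal{x_i}{y_j}=\gamma_l$,
take $z=(x,b^1y,\dots,x,b^my,y)$, with the last block unconstrained. Then $P$
does not mix the $x$-blocks with the $y$-blocks. Hence (T) holds whenever the
matrices $b^l$ are linearly independent.
\item For equations $\sum_{i,j}b^l_{ij}\scal{x_i}{x_j}=\gamma_l$, take
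$z=(x,b^1x,\dots,x,b^mx)$. This represents any system of linear equations for
a positive semidefinite matrix that has a nonzero right side, since adding
multiples of that equation makes all right sides nonzero. A prescribed trace
implies (D).
\end{enumerate}
\end{example}

For $\lambda\in\RR^m$ write $\Lambda:=\sum_l\lambda_lA_l$, so that
$\|\Lambda\|=\max_l|\lambda_l|$. If $v\in C$, the vectors $A_lv$ are orthogonal
and $\|A_lv\|^2\geq2|\gamma_l|$. Thus
\begin{equation}\label{lower}
\|\Lambda v\|^2\geq2\gamma_*\|\Lambda\|^2\qquad(v\in C).
\end{equation}
The formulas of \cite{BLW}, applied to each block, give the following.

\begin{fact}[{\cite[Theorems~4.1 and~5.2]{BLW}}]
For every $z\in X^n$, the set $P_Cz$ is nonempty. Each $v\in P_Cz$ satisfies
$z=(\Id+\Lambda)v$ for some \emph{multiplier} $\lambda\in[-1,1]^m$.
\end{fact}

\begin{proposition}\label{p:mult}
If $v\in C$ and $\|\Lambda\|\le1$, then $v$ is a nearest point of $C$ to
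$z:=(\Id+\Lambda)v$, and it is the only one if $\|\Lambda\|<1$. The multiplier
is a single-valued continuous function of $z$. It is smooth where
$\|\Lambda\|<1$.
\end{proposition}

\begin{proof}
For $v'\in C$ we have $\scal{v'}{\Lambda v'}=\scal v{\Lambda v}$, and so
\[
\|z-v'\|^2-\|z-v\|^2=\scal{v'-v}{(\Id+\Lambda)(v'-v)}
\geq\tfrac12\|(\Id+\Lambda)(v'-v)\|^2 .
\]
This proves the first sentence. If $v'\in P_Cz'$ has multiplier $\lambda'$, it
also gives
\[
\tfrac12\|(\Lambda-\Lambda')v'+z'-z\|^2\le(d_C(z)+2\|z-z'\|)^2-d_C(z)^2.
\]
By \eqref{lower}, the multiplier is unique and continuous. If
$\|\Lambda\|<1$, put $M:=(\Id+\Lambda)^{-1}$. The left side of
$\scal{Mz}{A_lMz}=2\gamma_l$ depends on $\lambda$ only through $\lambda_l$,
with derivative $-2\scal{A_lv}{MA_lv}<0$. The implicit function theorem
applies.
\end{proof}

For $z\in D$ put $f(z):=\frac12d_C(z)^2$, $r:=\|z\|$ and $\ell:=\|\Lambda\|$.
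By \eqref{lower}, $\gamma_*\ell^2\le f$. Hence $\ell<\frac12$ on
$\Omega:=\{z\in D\mid f(z)<\gamma_*/4\}$.

\begin{proposition}\label{p:smooth}
Let $z,z'\in\Omega$ have multipliers $\lambda,\lambda'$, and put
$S:=P\Lambda(\Id+\Lambda)^{-1}P$. Then the following hold:
\begin{enumerate}
\item $\nabla f(z)=Sz$, \ $f(z)\le2\ell^2r^2$, \ $\|S\|\le2\ell$, and
$\|S-P\Lambda P\|\le2\ell^2$.
\item $\nabla^2f(z)\preceq\Id$, \ $\|\nabla^2f(z)\|\lesssim1$, and
$\|\nabla^2f(z)z\|\lesssim1$.
\item $\gamma_*\|\Lambda'-\Lambda\|^2\le
2f(z')-2f(z)-\scal{z'}{Sz'}+\scal z{Sz}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M:=(\Id+\Lambda)^{-1}$ and $v:=Mz$.

(i): Use $\nabla f(z)=P(z-v)$, $z-v=\Lambda Mz$ and $\|M\|\le2$.

(ii): The function $\frac12\|\cdot\|^2-f$ is a supremum of affine functions,
which gives the first claim. Differentiation in a direction $\dot z\in D$
yields
\[
\nabla^2f(z)\dot z=P(\Lambda M\dot z+M\dot\Lambda v),\qquad
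\dot\lambda_l=\frac{\scal{A_lv}{M\dot z}}{\scal{A_lv}{MA_lv}}.
\]
Thus $\|\dot\Lambda v\|\lesssim\|\dot z\|$. For $\dot z=z$ the numerator equals
$2\gamma_l$, so $\|\dot\Lambda v\|\lesssim1$. Also
$\|\Lambda Mz\|^2=2f(z)\lesssim1$.

(iii): Let $v'\in P_Cz'$ and $e:=(\Id+\Lambda)v'-z'=(\Lambda-\Lambda')v'$.
Completing the square,
\[
2f(z')+2\scal\lambda\gamma=\|z'-v'\|^2+\scal{v'}{\Lambda v'}
=\scal{z'}{Sz'}+\scal e{Me}.
\]
Subtract the same identity for $z'=z$, and use $M\succeq\frac12\Id$ and
\eqref{lower}.
\end{proof}

\section{Bounded orbits of alternating projections}\label{s:bounded}

In this section and the next, $(z_k)$ is an orbit of \eqref{AP} with a
nondegenerate start $z_0\in D$ and an arbitrary choice of nearest points. A
subscript $k$ denotes evaluation at $z_k$. Put
$g_k:=z_k-z_{k+1}=P\Lambda_kv_k$. Then
\begin{equation}\label{descent}
f_{k+1}\le\tfrac12\|z_{k+1}-v_k\|^2=f_k-\tfrac12\|g_k\|^2.
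\end{equation}
Moreover $\scal{z_k}{g_k}=\scal{v_k+\Lambda_kv_k}{\Lambda_kv_k}
=2f_k+2\scal{\lambda_k}\gamma$, so
\begin{equation}\label{norm}
r_{k+1}^2=r_k^2-4f_k-4\scal{\lambda_k}\gamma+\|g_k\|^2.
\end{equation}

\subsection{An auxiliary linear recursion}

For $\lambda\in[-1,1]^m$, define a symmetric operator $B(\lambda)$ on $L$ by
\[
\scal w{B(\lambda)w}:=\min\{\scal u{(\Id+\Lambda)u}\mid u\in\RR^n,\ Pu=w\}.
\]
This is the generalized Schur complement of $\Id+\Lambda$.

\begin{lemma}\label{l:B}
The map $B$ is continuous and $0\preceq B(\lambda)\preceq\Id+P\Lambda P$. If
$\|\Lambda\|\le\frac12$, then
$\|B(\lambda)-\Id-P\Lambda P\|\le2\|\Lambda\|^2$. Moreover,
\begin{equation}\label{back}
z_k=B_kz_{k+1},\qquad B_k:=B(\lambda_k).
\end{equation}
In particular, every $z_k$ is nondegenerate.
\end{lemma}

\begin{proof}
The choice $u=w$ gives the upper bound, and the formula for the Schur
complement gives the norm estimate. As an infimum, $\scal w{B(\lambda)w}$ is
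upper semicontinuous in $\lambda$. The matrices $\Id+\Lambda$ are positive
semidefinite and simultaneously diagonalizable. Hence
$\Id+\Lambda'\succeq(1-o(1))(\Id+\Lambda)$ as $\lambda'\to\lambda$, which gives
lower semicontinuity.

If $(\Id+\Lambda)u\in L$, then $u$ attains the minimum for $w=Pu$. For
$w'\in L$ we have
$\scal{w+w'}{B(\lambda)(w+w')}\le\scal{u+w'}{(\Id+\Lambda)(u+w')}$, with
equality at $w'=0$. Comparing linear terms gives $B(\lambda)w=(\Id+\Lambda)u$.
Now take $u=v_kx$ with $x\in X$.
\end{proof}

\begin{lemma}\label{l:growth}
Let $B\succeq0$ be an operator on $L$ with an eigenvalue at most $1-\mu$, where
$\mu>0$. If $\|B_i-B\|\le\mu/(8N)$ for $j\le i<k$, then
$r_k\geq\sigma(z_j)e^{\mu(k-j)/2}$.
\end{lemma}

\begin{proof}
There is $b\in\left]1-\mu,1-\mu/2\right[$ at distance at least $\mu/(4N)$ from
the spectrum of $B$. Split $w\in L$ as $w'+w''$ according to the eigenvalues
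below and above $b$. Choose $x\in X$ with $\|x\|\le1$ such that $w_i:=z_ix$
satisfies $w_j''=0$ and $\|w_j'\|=\sigma(z_j)$.

Suppose that $w_i\neq0$ and $\|w_i''\|\le\|w_i'\|$. Put
$t:=\max\{\|w_{i+1}'\|,\|w_{i+1}''\|\}$. By \eqref{back}, $t>0$ and
$\|w_i-Bw_{i+1}\|<t\mu/(4N)$. Hence $\|w_i'\|<bt$. If $t=\|w_{i+1}''\|$, then
also $\|w_i''\|>bt$, which is impossible. So
$\|w_{i+1}''\|\le\|w_{i+1}'\|$ and
$\|w_{i+1}'\|>\|w_i'\|/b\geq e^{\mu/2}\|w_i'\|$. Induction completes the proof.
\end{proof}

\subsection{Finding a point of $D$ nearest to $C$}

\begin{theorem}\label{t:bounded}
Let $z_0\in D$ be nondegenerate. Then the following hold:
\begin{enumerate}
\item If $(z_k)$ is bounded, then it converges strongly to a global minimizer
of $d_C$ on $D$. In particular, the limit lies in $C\cap D$ whenever this set
is nonempty.
\item If (D) holds, then $(z_k)$ is bounded.
\end{enumerate}
\end{theorem}

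\begin{proof}
(i): Convergence follows from a standard argument; compare \cite{ABRS}. The set
$C$ is an analytic manifold with normal vectors $A_lv$. Put
$F(v):=\frac12\|v-Pv\|^2$. By \eqref{descent},
$F(v_{k+1})\le F(v_k)-\frac12\|g_{k+1}\|^2$. Since
$\nabla F(v_k)=g_k-\Lambda_kv_k$, the gradient of $F$ along $C$ at $v_k$ has
norm at most $\|g_k\|$. Put $e_k:=F(v_k)-\lim_jF(v_j)$. The \L ojasiewicz
gradient inequality on a compact part of an analytic manifold gives
$\theta\in\left]0,1\right[$ with $e_k^\theta\lesssim\|g_k\|$ for large $k$. It
applies here because $F$ and the norm of its gradient along $C$ depend only on
the Gram matrix of $v$, and so can be computed with $X=\RR^n$. Consequently,
for some $c>0$ and all large $k$,
\[
\|g_{k+1}\|^2\le c\|g_k\|\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big),
\quad\text{so}\quad
2\|g_{k+1}\|\le\|g_k\|+c\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).
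\]
Thus $\sum\|g_k\|<\infty$ and $z_k\to\bar z$. By Proposition~\ref{p:mult},
$\lambda_k\to\bar\lambda$.

Now $B_k\to B(\bar\lambda)$. Since the orbit is bounded, Lemma~\ref{l:growth}
forces $B(\bar\lambda)\succeq\Id$. By the definition of $B$, this means that
$\Id-P+\bar\Lambda\succeq0$. Also $f(\bar z)=-\scal{\bar\lambda}\gamma$ by
\eqref{norm}. Therefore every $v\in C$ satisfies
\[
d_D(v)^2\geq-\scal v{\bar\Lambda v}=-2\scal{\bar\lambda}\gamma=d_C(\bar z)^2.
\]

(ii): Let $P\Lambda P$ be positive definite on $L$. Since $z_k-v_k$ is bounded
and $\scal{v_k}{\Lambda v_k}$ is constant, we get
$r_k^2\lesssim\scal{z_k}{\Lambda z_k}\lesssim1+r_k$.
\end{proof}

\section{Alternating projections for bilinear systems}\label{s:main}

We now assume (T). Then $N\geq2$, and by compactness there is
$\kappa\in\left]0,1\right]$ such that
\begin{equation}\label{kappa}
P\Lambda P\text{ has an eigenvalue at most }-\kappa\|\Lambda\|
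\qquad(\lambda\in\RR^m).
\end{equation}
In particular (D) fails, and boundedness has to come from the dynamics.

\subsection{Growth of the volume}

\begin{proposition}\label{p:vol}
The following hold:
\begin{enumerate}
\item $\operatorname{vol}(z_{k+1})\geq
e^{\kappa^2\ell_k^2/4}\operatorname{vol}(z_k)$. Hence
$\sigma(z_k)\gtrsim r_k^{1-N}$ and $\sum_{j<k}\ell_j^2\lesssim\log(2+r_k)$.
\item $f_k\to0$ and $\ell_k\to0$.
\item If $(z_k)$ is bounded, it converges linearly to a point of $C\cap D$.
\item If $(z_k)$ is unbounded, then $f_k\gtrsim r_k^{2-2N}$ for large $k$, and
$r_k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): We have $1+s\le e^{s-s^2/4}$ for $|s|\le1$. As $P\Lambda_kP$ has trace
zero, Lemma~\ref{l:B} gives
$\det B_k\le\det(\Id+P\Lambda_kP)\le e^{-\kappa^2\ell_k^2/4}$. Now use
\eqref{back} and $\operatorname{vol}(z)\le\sigma(z)r^{N-1}\le r^N$.

(ii): By \eqref{descent} and \eqref{norm},
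$r_{k+1}^2-r_k^2+2f_k\lesssim\ell_k\le1$. So $r_k^2\lesssim1+k$. Summation, (i)
and the Cauchy--Schwarz inequality give
$kf_k\lesssim1+\sum_{j<k}\ell_j\lesssim1+\sqrt{k\log(2+k)}$.

(iii), (iv): For large $k$, (i) and Proposition~\ref{p:smooth}(i) give
\begin{equation}\label{PL}
\|g_k\|\geq\|S_k\|\sigma(z_k)\gtrsim\ell_kr_k^{1-N}\gtrsim\sqrt{f_k}\,r_k^{-N}.
\end{equation}
If the orbit is bounded, then $f_k$ and $\|g_k\|$ decay geometrically by
\eqref{descent}, which proves (iii). In general, \eqref{descent} and \eqref{PL}
give $\sqrt{f_j}-\sqrt{f_{j+1}}\gtrsim\|g_j\|r_j^{-N}$. If the orbit is
unbounded, sum this from $j=k$ until the norm first exceeds $2r_k$. We obtain
$\sqrt{f_k}\gtrsim r_k^{1-N}$, and then $r_k\to\infty$ by (ii).
\end{proof}

\subsection{The distance function near infinity}

In this subsection $X$ is finite-dimensional, so $f$ is semialgebraic.

\begin{fact}[see \cite{BCR,vdD}]\label{f:sa}
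Infima, suprema, derivatives and pointwise limits in semialgebraic families are
semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic
selection. A semialgebraic function of one variable has convergent Puiseux
expansions at $0^+$ and at $+\infty$. In a semialgebraic family of such
functions, each member is $C^1$ and monotone between a uniformly bounded number
of exceptional points.
\end{fact}

For $z\in\Omega$ with $f(z)>0$, let $g:=\nabla f(z)$, and let $g^\perp$ be the
component of $g$ orthogonal to $z$. Put
\[
h:=fr^2,\qquad\tau:=\frac f{r^2},\qquad G:=\frac{r\|g\|}f,\qquad
G^\perp:=\frac{r\|g^\perp\|}f,\qquad\rho:=-\frac{\scal zg}f .
\]
Then $G^2=\rho^2+(G^\perp)^2$. Proposition~\ref{p:smooth}(i) gives
\begin{equation}\label{tau}
\tau\le2\ell^2,\qquad f\lesssim h^{1/2}\ell,\qquad
h^{1/2}r^{-2}\lesssim\ell,\qquad\tau r\lesssim h^{1/4}\ell^{3/2}.
\end{equation}

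\begin{lemma}\label{l:tame}
The following hold:
\begin{enumerate}
\item For each $K>0$ there is $\delta>0$ with this property. If $h\le K$,
$G\le K$ and $r$ is large, then $\rho\geq2-r^{-\delta}$. If also $h\geq1/K$,
then $|\rho-2|\le r^{-\delta}$.
\item For each $a\geq0$ there are $\delta,\varepsilon>0$ and
$\theta\in\left]0,1\right[$ such that $hG^\perp\gtrsim(h-a)^\theta$ whenever
$r^{-\delta}\le h-a\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $z(r)$ be a semialgebraic curve, defined for large $r$, with
$\|z(r)\|=r$, $h\le K$ and $G\le K$. Puiseux expansions give
$rz'(r)=z(r)+o(r)$ and $f(z(r))\sim cr^{-\alpha}$ with $c>0$. Hence
\[
-\alpha+o(1)=r\frac{d}{dr}\log f(z(r))=\frac{\scal g{rz'}}f=-\rho+o(1).
\]
The bound $h\le K$ implies $\alpha\geq2$, and the further bound $h\geq1/K$
implies $\alpha=2$. By semialgebraic selection, the supremum of $(2-\rho)_+$,
respectively of $|\rho-2|$, over the admissible points of norm $r$ tends to
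zero. Being semialgebraic, it is eventually at most $r^{-\delta}$.

(ii): For $0<t<1$ put
\[
\varphi(r,t):=\min\big\{1,\ \inf\{hG^\perp\mid\|z\|=r,\ h(z)=a+t\}\big\}.
\]
Where $\varphi<1$, select semialgebraically in $(r,\eta,t)$, with $\eta>0$, a
point $z$ with $\|z\|=r$, $h(z)=a+t$ and $hG^\perp\le\varphi+\eta$. As
$\partial_tz\perp z$, differentiation in $t$ gives
$1=\scal{r^2g^\perp}{\partial_tz}\le(\varphi+\eta)\|\partial_tz\|/r$ outside a
finite set. The coordinates of $z/r$ are bounded, and they are monotone on a
uniformly bounded number of intervals. Letting $\eta\downarrow0$, we obtain
$\int_0^1dt/\varphi(r,t)\lesssim1$.

By Fatou's lemma, $\varphi_\infty(t):=\lim_{r\to\infty}\varphi(r,t)$ has an
integrable reciprocal. Its Puiseux expansion therefore gives
$\varphi_\infty(t)\geq2ct^\theta$ for small $t$, with $c>0$ and $0<\theta<1$.
For such $t$, the semialgebraic function
\[
R(t):=\inf\{R\geq1\mid\varphi(r,t)\geq ct^\theta\text{ for all }r\geq R\}
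\]
is finite. So there is $\delta>0$ with $R(t)<t^{-1/\delta}$ for small $t$. Take
$t=h-a$.
\end{proof}

\subsection{Excluding unbounded orbits}

Here is the idea. By Lemma~\ref{l:growth} and the volume bound, the multiplier
of an escaping orbit has to keep changing. By Proposition~\ref{p:smooth}(iii),
every change requires a definite displacement of the orbit.
Lemma~\ref{l:tame} shows that the orbit does not move enough for this.

\begin{theorem}\label{t:main}
Suppose that (T) holds and that $z_0\in D$ is nondegenerate. Then, for every
choice of nearest points, the sequences $(z_k)$ and $(v_k)$ in \eqref{AP}
converge strongly and R-linearly to a point of $C\cap D$.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:vol}(iii), it suffices to show that the orbit is bounded.
Suppose that it is not. After discarding finitely many terms, we have
$z_k\in\Omega$, $r_k\geq2$, $\|g_k\|\le1$ and $f_k\gtrsim r_k^{2-2N}$ for all
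$k$. Since $v_k=(\Id+\Lambda_k)^{-1}z_k$, the components of $z_k$ and $v_k$
stay in a fixed $N$-dimensional subspace. We replace $X$ by that subspace.

\textbf{Step 1: Logarithmic bounds.}
By \eqref{descent}, $\tau_kG_k^2=\|g_k\|^2/f_k$ is at most $2$ and at most
$2\log(f_k/f_{k+1})$. With Proposition~\ref{p:vol}(i) and \eqref{tau}, this
gives
\begin{equation}\label{budget}
\Sigma_k:=\sum_{j<k}\big(\ell_j^2+\tau_j+\tau_jG_j^2\big)\lesssim\log r_k.
\end{equation}
Thus $2r_k\geq r_{k+1}\geq e^{c\Sigma_{k+1}}$ for some $c>0$. Comparison with
$\int_0^\infty e^{-c\delta s}\,ds$ yields
\begin{equation}\label{summable}
\sum_k(\tau_k+\tau_kG_k^2)r_k^{-\delta}<\infty\qquad\text{for every }\delta>0.
\end{equation}

\textbf{Step 2: The sequence $(h_k)$ has a finite limit $a$.}
By \eqref{norm} and \eqref{tau},
$\log(r_{k+1}/r_k)\lesssim\ell_k/r_k^2\lesssim\ell_k^2h_k^{-1/2}$. If
$h_k\to\infty$, then \eqref{budget} would give $\log r_k=o(\log r_k)$. So we
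can fix a finite $M>2\liminf h_k$.

The segment $[z_k,z_{k+1}]$ lies in $\Omega$, as its points are within
$\sqrt{2f_k}$ of $v_k$. Let $H$ be the Hessian of $f$ at a point of this
segment. By Proposition~\ref{p:smooth}(ii), $H\preceq\Id$ and
$\|Hz_k\|\lesssim1$. Hence
$\scal{g_k}{Hg_k}\le\|g_k^\perp\|^2+O(\|g_k\|^2/r_k)$. Taylor's formula and
direct expansion give
\[
\frac{f_{k+1}}{f_k}\le
1-\tau_k\Big(\rho_k^2+\tfrac12(G_k^\perp)^2-O(G_k^2/r_k)\Big),\qquad
\frac{r_{k+1}^2}{r_k^2}=1+2\tau_k\rho_k+\tau_k^2G_k^2.
\]
Therefore
\[
\log\frac{h_{k+1}}{h_k}\le
\tau_k\Big(\rho_k(2-\rho_k)-\tfrac12(G_k^\perp)^2+O(G_k^2/r_k)\Big).
\]
If $G_k\geq10$ and $k$ is large, the bracket is at most $-G_k^2/4$. If
$G_k\le10$ and $h_k\le M$, Lemma~\ref{l:tame}(i) applies. So there is
$\delta_0>0$ such that, for large $k$ with $h_k\le M$,
\begin{equation}\label{hdesc}
\log(h_{k+1}/h_k)\le-\tfrac14\tau_k(G_k^\perp)^2+\tau_kr_k^{-\delta_0}.
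\end{equation}
Start at a late index with $h_k<M/2$. By \eqref{summable} and induction,
$h_k\le M$ and \eqref{hdesc} hold from then on. Put
$E_k:=3M\sum_{j\geq k}\tau_jr_j^{-\delta_0}$. We exponentiate \eqref{hdesc},
using $e^{-s}\le1-s/2$ and $e^s\le1+2s$ on $[0,1]$, and obtain
\begin{equation}\label{control}
(h_k+E_k)-(h_{k+1}+E_{k+1})>\tfrac18h_k\tau_k(G_k^\perp)^2.
\end{equation}
Hence $h_k\to a$ for some $a\geq0$.

\textbf{Step 3: A summable sequence.}
Let $\delta$ and $\theta$ be given by Lemma~\ref{l:tame}(ii) for this $a$. Put
\[
s_k:=\tau_kG_k^\perp\quad\text{if }a>0,\qquad
s_k:=\tau_kG_kr_k^{-\delta/4}\quad\text{if }a=0.
\]
We claim that $\sum s_k<\infty$. For $a=0$ this follows from \eqref{summable}.
Let $a>0$. For $j\geq k$ we have
$r_j^{2-2N}\lesssim f_j\le f_k\lesssim r_k^{-2}$. So \eqref{summable}, with
exponent $\delta_0/2$, gives $\delta_1\in\left]0,\delta\right]$ such that
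$E_k\le r_k^{-\delta_1}$ for large $k$. By \eqref{control},
$u_k:=h_k-a+E_k$ eventually decreases strictly to zero, and
$\tau_k(G_k^\perp)^2\lesssim u_k-u_{k+1}$.

If $h_k-a\geq r_k^{-\delta_1}$, then $u_k\le2(h_k-a)$. Lemma~\ref{l:tame}(ii)
gives $G_k^\perp\gtrsim u_k^\theta$, so
$s_k\lesssim(u_k-u_{k+1})u_k^{-\theta}$. Otherwise $u_k\le2r_k^{-\delta_1}$,
and
\[
2s_k\le\tau_k(G_k^\perp)^2u_k^{-1/2}+\tau_ku_k^{1/2}
\lesssim(u_k-u_{k+1})u_k^{-1/2}+\tau_kr_k^{-\delta_1/2}.
\]
Both bounds are summable, which proves the claim.

\textbf{Step 4: The multiplier keeps changing.}
We have $\log(r_{j+1}/r_j)\le\|g_j\|/r_j=\tau_jG_j$. By \eqref{budget}, we can
fix $K$ so large that the indices $j<k$ with $G_j>K$ contribute at most
$\frac12\log r_k$ to $\sum_{j<k}\tau_jG_j$. Call $j$ \emph{slow} if
$G_j\le K$. Then
\begin{equation}\label{slow}
\tfrac12\log r_k\le\log r_0+K\sum_{j<k,\ j\text{ slow}}\tau_j.
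\end{equation}
Let $j$ be large and slow. Let $j'\le\infty$ be the first index after $j$ with
$\|\Lambda_{j'}-\Lambda_j\|>\kappa\ell_j/(16N)$. By Lemma~\ref{l:B} and
\eqref{kappa}, Lemma~\ref{l:growth} applies up to $j'$ with
$B=\Id+P\Lambda_jP$ and $\mu=\kappa\ell_j$. Also
$|r_{k+1}^2-r_k^2|\lesssim\ell_k$ by \eqref{norm} and \eqref{tau}. So for finite
$k$ with $j\le k\le j'$,
\[
r_k\gtrsim r_j^{1-N}e^{\kappa\ell_j(k-j)/2},\qquad
|r_k^2-r_j^2|\lesssim\ell_j(k-j).
\]
It follows that $j'$ is finite, and that
\begin{equation}\label{window}
\ell_j(j'-j)\lesssim\log r_j,\qquad
|r_k^2-r_j^2|\lesssim\log r_j\quad(j\le k\le j').
\end{equation}
In particular $\tau_k\lesssim\tau_j$ in this range. By \eqref{tau},
\begin{equation}\label{tausum}
\sum_{j\le k<j'}\tau_k\lesssim\frac{\tau_j\log r_j}{\ell_j}
\lesssim\min\Big\{\ell_j,\ \frac{h_j^{1/4}\sqrt{\ell_j}}{r_j}\Big\}\log r_j.
\end{equation}

\textbf{Step 5: Each change requires a displacement.}
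Write $z_{j'}=tz_j+w$, where $t:=r_{j'}/r_j$ if $a>0$ and $t:=1$ if $a=0$. Put
$\epsilon:=t^2-1$. Proposition~\ref{p:smooth}(iii) gives
\begin{equation}\label{breg}
\ell_j^2\lesssim\big(f_{j'}-f_j+\tfrac12\epsilon\rho_jf_j\big)
+t\|g_j\|\|w\|+\ell_j\|w\|^2.
\end{equation}
If $a=0$, the bracket is nonpositive. Suppose that $a>0$. Then \eqref{window}
and \eqref{tau} give
$|\epsilon|\lesssim r_j^{-2}\log r_j\lesssim\ell_j\log r_j$. By \eqref{hdesc}
and \eqref{tausum}, $h_{j'}/h_j\le1+o(\ell_j)$. Since
$f_{j'}=f_j(h_{j'}/h_j)/(1+\epsilon)$, the bracket is at most
\[
f_j\big(o(\ell_j)+2\epsilon^2+\tfrac12\epsilon(\rho_j-2)\big).
\]
This is $o(\ell_j^2)$, by Lemma~\ref{l:tame}(i) and $f_j\lesssim\ell_j$.

In both cases $\|g_j\|\le K\tau_jr_j\lesssim\ell_j^{3/2}$. So \eqref{breg}
implies $\|w\|\gtrsim\sqrt{\ell_j}$. If $a>0$, then
\[
\frac{\|w\|}{r_{j'}}=\Big\|\frac{z_{j'}}{r_{j'}}-\frac{z_j}{r_j}\Big\|
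\lesssim\sum_{j\le k<j'}\frac{\|g_k^\perp\|}{r_k}=\sum_{j\le k<j'}s_k.
\]
If $a=0$, then $\|w\|/r_j\lesssim\sum_{j\le k<j'}\tau_kG_k$. In this case
$h_j<r_j^{-\delta}$, because otherwise Lemma~\ref{l:tame}(ii) would give
$h_j^\theta\lesssim Kh_j$, which fails for large $j$. Thus in both cases
\eqref{tausum} yields
\begin{equation}\label{key}
\sum_{j\le k<j'}\tau_k\lesssim\log r_j\sum_{j\le k<j'}s_k.
\end{equation}

\textbf{Step 6: The contradiction.}
Fix a large $k_0$. Cover the slow indices beyond $k_0$ by disjoint ranges
$\left[j,j'\right[$, each starting at the first slow index not yet covered.
There are infinitely many $k$ with $r_k=\max_{j\le k}r_j$. For these,
\eqref{slow} and \eqref{key} give
\[
\log r_k\le c(k_0)+c\log r_k\sum_{i\geq k_0}s_i,
\]
where $c$ does not depend on $k_0$. By Step~3 we can make
$c\sum_{i\geq k_0}s_i\le\frac12$. This contradicts $r_k\to\infty$.
\end{proof}

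\begin{remark}
Some hypothesis on the start is necessary. If the components of $z_0$ lie in a
closed subspace $X_0\neq\{0\}$, the formulas of \cite{BLW} allow the orbit to
remain in $X_0^n$. The system $\scal{x_i}{y_j}=\gamma_{ij}$ has no solution
there if $\operatorname{rank}(\gamma_{ij})>\dim X_0$. Nondegeneracy requires
$\dim X\geq N$, and then a system satisfying (T) can also be solved by linear
algebra. Theorem~\ref{t:main} is a statement about the projection method. It
does not cover smaller dimensions or side constraints such as nonnegativity.
We do not know whether a consistent system satisfying neither (D) nor (T) can
have an unbounded nondegenerate orbit.
\end{remark}

\section{Attracting cycles of the Douglas--Rachford iteration}\label{s:DR}

A single equation is enough. Given $p>q\geq0$ and $\varepsilon>0$, let
$C\subseteq X^3\times X^3$ be defined by
$\scal{x_1}{y_1}+\scal{x_2}{y_2}=\frac12$, and put
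\[
D:=\{(\varepsilon px,\varepsilon qx,x;\ \varepsilon py,-\varepsilon qy,y)
\mid x,y\in X\}.
\]
This represents $\varepsilon^2(p^2-q^2)\scal xy=\frac12$, and (T) holds. As in
\cite{BLW}, we rotate coordinates:
\[
\zeta:=\tfrac1{\sqrt2}(x_1+y_1,\,x_2-y_2,\,x_3+y_3),\qquad
\zeta':=\tfrac1{\sqrt2}(x_2+y_2,\,x_1-y_1,\,x_3-y_3).
\]
Then $P$ acts on $\zeta$ and $\zeta'$ as the projectors onto the lines spanned
by $(\varepsilon p,\varepsilon q,1)$ and $(\varepsilon q,\varepsilon p,1)$.
With $\mu:=1+\lambda$, the matrix $\Id+\Lambda$ acts on each as
$\diag(\mu,2-\mu,1)$.

\subsection{A criterion for attraction}

Suppose that $(\zeta,\zeta')=(\zeta^te,0)$, $t\in\mathbb Z/3\mathbb Z$, is a
periodic orbit of \eqref{DR}, where $\zeta^t\in\RR^3$, $e\in X$ is a unit
vector, and $0<\mu_t<1$. When $\mu$ is frozen at $\mu_t$, the step \eqref{DR}
is linear. Let $T_t$ and $T_t'$ be its matrices on $\zeta$ and $\zeta'$. Note
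that $T_2T_1T_0\zeta^0=\zeta^0$.

\begin{lemma}\label{l:attract}
Suppose that, apart from one simple eigenvalue $1$ of $T_2T_1T_0$, all
eigenvalues of $T_2T_1T_0$ and $T_2'T_1'T_0'$ have modulus less than $1$. Then
every orbit starting near $\mathcal M:=\{(\zeta^0e,0)\mid\|e\|=1\}$ converges
to one of these cycles.
\end{lemma}

\begin{proof}
Let $\Phi$ denote three steps of \eqref{DR}. By Proposition~\ref{p:mult},
$\Phi$ is smooth near $\mathcal M$. The multiplier depends only on
$\|\zeta_1\|^2+\|\zeta_1'\|^2$ and $\|\zeta_2\|^2+\|\zeta_2'\|^2$. So the
derivative of $\Phi$ at $(\zeta^0e,0)$ acts as $T_2'T_1'T_0'$ on $\zeta'$, and
as $T_2T_1T_0$ on the part of $\zeta$ orthogonal to $e$.

On the part parallel to $e$, the map $P_C$ projects the first two coordinates
onto the plane hyperbola $U^2-V^2=1$, say to $(U_t,V_t)$. The derivative
$\Pi_t$ of this plane projection vanishes on the normal $(U_t,-V_t)$. On the
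tangent it has the eigenvalue
$\big(1+(1-\mu_t)/(U_t^2+V_t^2)\big)^{-1}\in\left]0,1\right[$. One step has
derivative
\[
(1-\tfrac\beta2)\Id+\tfrac\beta2(2P-\Id)\diag(2\Pi_t-\Id,1).
\]
This is a strict contraction. Indeed, a vector $w$ whose norm it preserves is
fixed and has no tangential part. Then $Pw=(0,0,w_3)$, which forces $Pw=0$.
Since $p|U_t|>q|V_t|$, it follows that $w=0$.

Thus the derivative of $\Phi$ is the identity on the tangent space of
$\mathcal M$, and it has spectral radius less than $1$ on an invariant
complement. For a large $j$, Taylor's formula gives
$d_{\mathcal M}(\Phi^jz)\le\frac12d_{\mathcal M}(z)$ and
$\|\Phi^jz-z\|\lesssim d_{\mathcal M}(z)$ near $\mathcal M$. These estimates
are uniform, because the orthogonal group of $X$ commutes with $\Phi$ and acts
transitively on $\mathcal M$. The conclusion follows.
\end{proof}

\begin{example}[the case $\beta=1$]\label{ex:one}
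Delete $x_2$ and $y_2$, and take $q=0$ and $\varepsilon p=\frac12$. The proof
of Lemma~\ref{l:attract} is unaffected. On points $(\zeta e,0)$ with
$\zeta\in\RR^2$ and $0<|\zeta_1|<2$, we have $\mu=|\zeta_1|$, and \eqref{DR}
reads
\[
(\zeta_1,\zeta_3)\mapsto\tfrac15\big(4\zeta_1+2\zeta_3-3\operatorname{sgn}\zeta_1,\
-2\zeta_1+4\zeta_3+4\operatorname{sgn}\zeta_1\big).
\]
This map has the cycle
\[
\tfrac1{157}(147,34)\mapsto\tfrac1{157}(37,94)\mapsto\tfrac1{157}(-27,186).
\]
Here $T_t=T(1/\mu_t)$ and $T_t'=T(1/(2-\mu_t))$, where
\[
T(s):=\tfrac12\big(\Id+(2P-\Id)\diag(2s-1,1)\big)
=\frac15\begin{bmatrix}4-3s&2\\4s-2&4\end{bmatrix}.
\]
For $0<s<1$ this is a strict contraction. Since $\det T(s)=\frac45(1-s)$, the
second eigenvalue of $T_2T_1T_0$ is
$-\frac{64}{125}\cdot\frac{10}{147}\cdot\frac{120}{37}\cdot\frac{130}{27}
\approx-0.54$. So Lemma~\ref{l:attract} applies. The nearest points
$(\pm1,\zeta_3)$ along the cycle do not lie in $D$.

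The basin even meets $D$. The point $(\frac14,\frac12)$ is mapped to
$(-\frac15,\frac{11}{10})$, which is within $0.1<\frac{27}{157}$ of the cycle.
Both affine branches of the map are contractions, so this orbit tends to the
cycle. By continuity, so do all nearby orbits, up to the choice of $e$. If
$\dim X\geq2$, these include orbits with nondegenerate starts in $D$.
\end{example}

\subsection{Finding a cycle for every $\beta$}

\begin{theorem}\label{t:DR}
Let $0<\beta\le1$. There are data $A_1$, $\gamma_1$, $L$ satisfying (T), with
$m=1$ and $N=2$, such that the following holds for every $X$. From a nonempty
open set of starts in $X^n$, the iteration \eqref{DR} converges to a cycle of
period three, and $\liminf_kd_D(v_k)>0$.
\end{theorem}

\begin{proof}
By Example~\ref{ex:one} we may assume that $\beta<1$. Consider points
$(\zeta e,0)$ with $\zeta\in\RR^3$. Put $Y:=(\zeta_1,\zeta_2)$,
$\xi:=\varepsilon\zeta_3$, $\omega:=\varepsilon^2$ and $\mathbf a:=(p,q)$. Let
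$W=(U,V)$ be the projection of $Y$ onto the plane hyperbola, so that
$Y=(\mu U,(2-\mu)V)$. Then \eqref{DR} reads
\begin{equation}\label{scalar}
Y^+=Y+\beta(\eta\mathbf a-W),\qquad\xi^+=\xi+\beta(\eta-\xi),\qquad
\eta:=\frac{\xi+\omega\scal{\mathbf a}{2W-Y}}{1+\omega\|\mathbf a\|^2}.
\end{equation}
In particular,
\begin{equation}\label{drift}
\xi^++\omega\scal{\mathbf a}{Y^+}
=\xi+\omega\scal{\mathbf a}Y-\beta\omega\scal{\mathbf a}{Y-W}.
\end{equation}
So an orbit is periodic as soon as
\begin{equation}\label{closing}
Y_3=Y_0,\qquad\sum_{t=0}^2\scal{\mathbf a}{Y_t-W_t}=0.
\end{equation}

\textbf{Step 1: A solution of \eqref{closing} with $\omega=0$ and $\xi=1$.}
Take $(U_0,U_1,U_2)$ in the compact convex set given by
$1\le U_1\le U_0\le\frac75$ and $1\le-U_2\le\frac75$. Put
\[
p:=\tfrac13(U_0+U_1+U_2),\qquad\mu_0:=\beta,\qquad
\mu_1:=\frac{\beta p}{U_1},\qquad\mu_2:=\frac{\beta(2p-U_1)}{U_2}.
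\]
Then $\frac15\le p\le\frac35$ and $0<U_1-2p<|U_2|$. Hence $0<\mu_1<\beta/2$ and
$0<\mu_2<\beta$. With indices modulo $3$,
\[
\mu_{t+1}U_{t+1}=\mu_tU_t+\beta(p-U_t),\qquad
\chi:=\frac1{3p}\sum_t\mu_tU_t=\beta\Big(1+\frac{U_0-U_1}{3p}\Big)\geq\beta.
\]
Next let $(b_t)$ be the unique periodic solution of
\[
b_{t+1}=b_t+\beta(1-\psi_t),\qquad\psi_t:=b_t/(2-\mu_t).
\]
Each $b_{t+1}$ is a proper convex combination of $b_t$ and $2-\mu_t$, so
$2-\beta\le b_t\le2$. Thus $\frac12\le\psi_t\le2/(2-\beta)$ and $\psi_0\geq1$.
The latter gives $b_1\le b_0$, and so $\psi_1\le\psi_0$. Since
$\sum\psi_t=3$,
\[
\chi':=\tfrac13\sum_tb_t=2-\tfrac13\sum_t\mu_t\psi_t\geq2-\tfrac{11}{12}\beta.
\]
Put $q:=p\sqrt{(1-\chi)_+/(\chi'-1)}<p$ and $V_t:=q\psi_t$. With $s:=1-\beta$,
\[
V_t^2\le\frac9{25}\cdot\frac{48s}{(1+11s)(1+s)^2}\le\frac9{10},
\]
because $1-6.2s+23s^2>0$. Therefore
\[
(U_0,U_1,U_2)\mapsto\Big(\sqrt{1+V_0^2},\ \sqrt{1+V_1^2},\ -\sqrt{1+V_2^2}\Big)
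\]
maps our convex set continuously into itself. By Brouwer's theorem it has a
fixed point. There $q>0$, since $q=0$ would give $|U_t|=1$ and $\chi=\beta<1$.
Hence
\begin{equation}\label{balance}
p^2(\chi-1)+q^2(\chi'-1)=0.
\end{equation}
By Proposition~\ref{p:mult}, $W_t:=(U_t,V_t)$ is the projection of
$Y_t:=(\mu_tU_t,qb_t)$. These points satisfy \eqref{scalar} with $\omega=0$ and
$\xi=1$, and \eqref{balance} is the second equation in \eqref{closing}. We fix
this $p$ and $q$.

\textbf{Step 2: Small $\omega>0$.}
View \eqref{closing} as three equations for $(Y_0,\xi_0)$. Let
$(\dot Y_0,\dot\xi)$ lie in the kernel of their derivative at $\omega=0$. With
$d_t:=\Pi_t\dot Y_t-\dot\xi\mathbf a$, we have
$\dot Y_{t+1}=\dot Y_t-\beta d_t$, $\dot Y_3=\dot Y_0$, and
$\sum_t\scal{\mathbf a}{(\Id-\Pi_t)\dot Y_t}=0$. Summing the increments of
$\|\dot Y_t-\dot\xi\mathbf a\|^2$ gives
\[
\sum_t\Big((2-\beta)\|d_t\|^2+2\scal{\Pi_t\dot Y_t}{(\Id-\Pi_t)\dot Y_t}\Big)=0.
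\]
Hence $d_t=0$, $\Pi_t\dot Y_t=0$ and $\dot\xi=0$. So $\dot Y_t$ is a constant
multiple of $(U_0,-V_0)$ that is orthogonal to $\mathbf a$, and it vanishes.
The implicit function theorem now gives a nearby cycle for all small
$\omega>0$, still with $0<\mu_t<1$. Its nearest points do not lie in $D$,
because $|U_t|\geq1>p\xi_t>0$. Its period is three, because the signs of $U_t$
are $+,+,-$.

\textbf{Step 3: Attraction.}
In the coordinates $(Y,\xi)$, the matrix $T_t$ is given by \eqref{scalar} with
$W=\diag(\mu_t,2-\mu_t)^{-1}Y$. The matrix $T_t'$ is obtained by replacing
$\mathbf a$ with $(q,p)$. At $\omega=0$ both triple products are triangular,
with eigenvalues
\[
\prod_t\Big(1-\frac\beta{\mu_t}\Big)=0,\qquad
\prod_t\Big(1-\frac\beta{2-\mu_t}\Big)\in\left]0,1\right[,\qquad1.
\]
For small $\omega$, only the last of these needs attention. For $T_2T_1T_0$ it
remains equal to $1$. For $T_2'T_1'T_0'$ it becomes a real number $\nu$ near
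$1$. The orbit of a suitably normalized eigenvector tends to $\xi_t=1$,
$Y_t=(q\mu_tU_t/p,\ pb_t)$ as $\omega\to0$. Summing \eqref{drift} along this
orbit, with $(q,p)$ in place of $\mathbf a$, gives
\[
\nu-1=-3\beta\omega\big(q^2(\chi-1)+p^2(\chi'-1)+o(1)\big).
\]
By \eqref{balance}, $q^2(\chi-1)+p^2(\chi'-1)=(\chi'-1)(p^4-q^4)/p^2>0$. Hence
$0<\nu<1$ for small $\omega>0$, and Lemma~\ref{l:attract} applies.
\end{proof}

\begin{remark}
Let $\dim X\geq2$. For a dense open subset of the starts in
Theorem~\ref{t:DR}, the point $P_Dz_0$ is nondegenerate. By
Theorem~\ref{t:main}, alternating projections from that point solve the same
problem. Exchanging $C$ and $D$ in \eqref{DR} does not remove the cycles,
because the two iterations are conjugate under the isometry $2P-\Id$. The
equation in Theorem~\ref{t:DR} depends on $\beta$, so the theorem says nothing
about relaxation parameters that are adapted to the data.
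\end{remark}

\end{document}
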